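# The Ranking Size Needed to Optimize the Median in Noisy Comparison-Based Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign averaging lets a comparison-based algorithm order two medians without any moment assumption, provided that the median is additive. We determine what noise handling can achieve without this proviso. The decisive quantity is the number $\Lambda$ of evaluations that are ranked together. For a smooth, strongly convex median and $\Lambda\ge C/\varepsilon$, we prove that accuracy $\varepsilon$ costs $\varepsilon^{-2}\exp(\Theta(1/(\Lambda\varepsilon^2)))$ evaluations, up to a factor polynomial in the dimension. Over an exponentially wide range of budgets $N$, the best accuracy is therefore $\Theta(1/\sqrt{\Lambda\log(N/\Lambda)})$, with constants independent of the dimension. The lower bound covers explicit, implicit and sign averaging as well as the sample median. We also show that storing one old evaluation removes the obstruction. With it, comparisons alone attain the rate that is optimal for value-based search under additive Gaussian noise.

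## I. Introduction

Evolution strategies such as CMA-ES [2] minimize a function on $\mathbb R^D$ by ranking a population, updating their state, and drawing a new population. They never use the function values themselves, so they are invariant under increasing transformations of the objective. When each query returns a random value $f(x;\omega)$, the median is a natural optimization index, since it respects this invariance and exists without moments.

Morinaga and Akimoto [1] showed that explicit averaging is useless or harmful under stable noise without a mean. They proposed *sign averaging*, a majority vote over $K$ comparisons of two points. They proved that it orders the medians correctly if the median of a difference is the difference of the medians. This holds for symmetric noise and for additive noise. They left open what happens otherwise, and how the sample median performs for finite $K$.

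Convergence rates for noisy comparisons [3], [4], [5] rest on a similar premise, namely that a single comparison favors the better point. The premise can fail when the noise is skewed and its shape depends on $x$. Sample medians have been analyzed on discrete benchmarks [6], [7] and in trust-region methods [8]. Hu, Song and Fu [9] optimize a quantile using the numerical values. In an infinite-population model, Goschin, Littman and Ackley [10] showed that truncation selection optimizes an order statistic, whereas tournament selection can oscillate. To our knowledge, the power of finite rankings under general noise has not been determined.

We ask two questions. 1) How large must the rankings be, and how many are needed, for *any* noise-handling technique to optimize the median? 2) Is the resulting cost inherent in using comparisons?

Our contributions are the following.

- In Section II, we prove that an algorithm ranking at most $\Lambda$ fresh evaluations at a time needs $c\,\varepsilon^{-2}e^{c/(\Lambda\varepsilon^2)}$ evaluations (Theorem 1). For fixed $\Lambda$, its worst-case error stays positive for every budget (Proposition 2).
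- In Section III, we give an algorithm that uses $CD^7\varepsilon^{-2}e^{C/(\Lambda\varepsilon^2)}$ evaluations (Theorem 7). The dimension does not enter the exponent. This determines the optimal accuracy up to constants (Corollary 8).
- In Section IV, we average signs against one stored evaluation. The cost falls to $\Theta(D^2/\varepsilon^2)$, which no algorithm can improve (Theorem 10).

## II. Limits of Ranking Fresh Evaluations

### A. Problem Statement

Let $F_x$ be the distribution function of $f(x;\omega)$, assumed measurable in $x$. Every query uses independent noise. Let $m(x)$ be the median of $F_x$, and let $m^*=\min m$. Fix $\kappa\ge10$. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

**Assumption 1 (Regularity of the median).** The function $m$ is $1$-strongly convex, $\nabla m$ is $\kappa$-Lipschitz, and $m(0)-m^*\le1$.

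**Assumption 2 (Regularity of the noise).** Each $F_x$ is continuous. On $[m(x)-1,m(x)+1]$ it has a density with values in $[1/\kappa,\kappa]$.

No moment, symmetry or additivity is required, and the shape of the noise may vary arbitrarily with $x$. We call $x$ *$\varepsilon$-optimal* if $m(x)-m^*\le\varepsilon$. An algorithm *attains accuracy $\varepsilon$* if its output is $\varepsilon$-optimal with probability at least $9/10$ on every problem satisfying both assumptions.

### B. Ranking Size

**Definition 1 ($\Lambda$-ranking algorithm).** In each generation, a $\Lambda$-ranking algorithm chooses at most $\Lambda$ points, with repetitions allowed. Each is evaluated afresh, and the algorithm receives the ranking of these values. Its choices may depend on all previous rankings and on internal randomness. We write $N^*(D,\Lambda,\varepsilon)$ for the smallest evaluation budget with which such an algorithm attains accuracy $\varepsilon$.

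CMA-ES with population size $\lambda$ has $\Lambda=\lambda$. Sign averaging as defined in [1] compares only evaluations with the same resampling index, so it also has $\Lambda=\lambda$, *whatever the value of $K$*. Explicit averaging and the sample median order the points by functions of the differences among $\lambda K$ values. Theorem 1 covers them with $\Lambda=\lambda K$.

### C. Lower Bound

The proofs of the next two results are in Appendices B and C.

**Theorem 1 (Cost of small rankings).** For all $D,\Lambda\ge1$ and $0<\varepsilon\le1/700$,
$$N^*(D,\Lambda,\varepsilon)\ge\frac{c}{\varepsilon^2}\exp\Big(\frac{c}{\Lambda\varepsilon^2}\Big).$$
This remains true if the algorithm is told all differences between values of the same generation.

**Proposition 2 (Error floor).** If $\varepsilon\le c\,2^{-\Lambda}$, then $N^*(D,\Lambda,\varepsilon)=\infty$.

These results have three consequences.

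- Sign averaging with a fixed population cannot optimize the median in general. No choice of $K$, weights or update rule repairs this.
- With the sample median, a budget $N$ can suffice only if $\lambda K\ge c/(\varepsilon^2\log N)$.
- Heavy tails are not the cause. The densities used in Theorem 1 lie between $1/2$ and $3/2$ times a normal density.

## III. Optimal Use of Rankings

The quantile level of an entry in a ranking of size $\Lambda$ is uncertain by about $\Lambda^{-1/2}$. We remove this blur with suitable weights on the ranks.

### A. Probes

**Definition 2 (Probe).** A probe is a random pair $(y,\xi)$, sampled by the algorithm, of a point $y\in\mathbb R^D$ and a label $\xi\in\mathbb R^n$ with $\mathbb E\xi=0$, $\mathbb E\xi\xi^{\mathrm T}=I$ and $|\xi|^2=n$. Let $Y=f(y;\omega)$, and let $H$ be the distribution function of $Y$, so that $H(Y)$ is uniform on $[0,1]$. The *profile* of the probe is
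$$v(u)=\mathbb E\big[\xi\,\mathbb 1\{H(Y)\le u\}\big].$$

We use two kinds of probe.

- The *pair probe* of $(x_1,x_2)$ equals $(x_1,1)$ or $(x_2,-1)$ with equal probability.
- The *sphere probe* at $x$, with radius $\rho$ in an $n$-dimensional subspace $W$, is $(x+\rho e,\sqrt n\,e)$. Here $e$ is uniform on the unit sphere of $W$, and $W$ is identified with $\mathbb R^n$.

For a pair probe with $|m(x_2)-m(x_1)|\le1$, Appendix A shows that
$$v(1/2)=\theta\,\big(m(x_2)-m(x_1)\big)\quad\text{for some }\theta\in\Big[\frac1{2\kappa},\frac\kappa2\Big].\tag{1}$$

### B. Weighting

Let $r\ge13$ be odd and put $\Delta=1/r$. Let $Q$ be the probability density on $[0,1]$ proportional to $(\mathsf T_r(2u-1)/(2u-1))^6$, where $\mathsf T_r$ is the Chebyshev polynomial. This Jackson-type kernel is a polynomial of degree $6r-6$. Since $|\mathsf T_r(\sin t)|=|\sin rt|$,
$$Q(u)\le Cr\min\{1,(r|u-\tfrac12|)^{-6}\},\qquad Q(u)\ge cr\ \text{ if }|u-\tfrac12|\le\tfrac\Delta2.\tag{2}$$
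For an integer $\ell$ with $12r\le\ell\le r^2$, define the weights $w_j$ by
$$Q(u)=\sum_{j=0}^{\ell}w_j\binom\ell j u^j(1-u)^{\ell-j}.$$

Vinayak et al. [11] used such Bernstein expansions to learn mixtures of binomials, and obtained a rate of the same form as ours. Their coefficient bound has a prefactor polynomial in $\ell$. We need the following localized bound, which has none. Its proof is in Appendix D.

**Lemma 3 (Size of the weights).** With $z_j=\sqrt\ell\,(j/\ell-1/2)$,
$$\frac1{\ell+1}\sum_j|w_j|(1+z_j^2)\le Ce^{Cr^2/\ell}.$$

Suppose that $\Lambda\ge40r$, and take $\ell=\min\{r^2,\lfloor\Lambda/3\rfloor-1\}$. A generation evaluates three independent groups of $\ell+1$ independent copies of a probe, and so costs at most $\min\{\Lambda,6r^2\}$ evaluations. Let $T_0<\dots<T_\ell$ be the values in the first group. Let $\hat v_1(t)$ and $\hat v_2(t)$ be the averages of $\xi\,\mathbb 1\{Y<t\}$ over the other two groups. The ranking determines
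$$\hat v=\frac1{\ell+1}\sum_jw_j\,\hat v_1(T_j),\qquad \hat M=\frac1{\ell+1}\sum_jw_j\,\hat v_1(T_j)\,\hat v_2(T_j)^{\mathrm T}.$$
The next lemma is proved in Appendix E.

**Lemma 4 (Estimation from one ranking).** The means of $\hat v$ and $\hat M$ are
$$\bar v=\int_0^1Qv\,du,\qquad M=\int_0^1Q\,vv^{\mathrm T}du.$$
If $|v(1/2)|\le b\Delta$, then, with $C_b$ depending only on $b$,
$$\mathbb E|\hat v|^2\le C_b\,n\Delta^2e^{Cr^2/\Lambda},\qquad\mathbb E\|\hat M\|_F^2\le C_b\,n^2\Delta^4e^{Cr^2/\Lambda}.$$

### C. Descent Direction

By (1) and Lemma 4, we can order two medians that differ by $C\Delta$. However, at error $\varepsilon$, a step of length $\sqrt\varepsilon$ in a random direction has a first-order effect of only about $\varepsilon/\sqrt D$. Resolving it would put $D$ in the exponent. For convex optimization with adversarial errors in the values, a polynomial loss of this kind is unavoidable [13], [14].

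We avoid the loss because $v$ is a Lipschitz curve near $u=1/2$, so a short piece of it lies close to a subspace of low dimension. We find this subspace from $M$. Related second-moment methods appear in sliced inverse regression [15] and in meta-learning [16].

In the next two lemmas, $\Delta$ is below a small constant, $m(x)-m^*\le1$, $g=\nabla m(x)$, and $P_W$ denotes orthogonal projection onto $W$. The proofs are in Appendices F and G.

**Lemma 5 (Capturing part of the gradient).** Let $\eta\in(0,1]$, and consider the sphere probe at $x$ with radius $\rho=\eta\sqrt\Delta$ in a subspace $W$ of dimension $n$. Let $\tilde M$ be symmetric with $\|\tilde M-M\|\le\Delta^2/n^2$. Let $S\subset W$ be spanned by its leading $\min\{n,4J\}$ eigenvectors, where $J=\lceil C_1n^{3/4}\eta^{-3}\rceil$ and $C_1$ is a sufficiently large constant. Then
$$|P_Wg|\ge8\kappa^2\rho\quad\Longrightarrow\quad|P_Sg|\ge\frac{|P_Wg|}{4\kappa}.$$

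**Lemma 6 (Reduction to constant dimension).** There is $n_0$, depending only on $\kappa$, with the following property. From at most $C\log^2(2D)$ adaptively chosen estimates as in Lemma 5, one can compute a subspace $V$ of dimension at most $n_0$ such that $|P_Vg|^2\ge|g|^2/2$ whenever $|g|\ge8\kappa^2\sqrt\Delta$.

### D. Upper Bound

Searching along a basis of $V$ gives our main upper bound. It and its corollary are proved in Appendix H.

**Theorem 7 (Matching algorithm).** For all $D\ge1$, $\varepsilon\in(0,1]$ and $\Lambda\ge C/\varepsilon$,
$$N^*(D,\Lambda,\varepsilon)\le\frac{CD^7}{\varepsilon^2}\exp\Big(\frac{C}{\Lambda\varepsilon^2}\Big).$$

**Corollary 8 (Optimal accuracy).** If $(2D)^8\le N/\Lambda\le e^\Lambda$, the infimum of the accuracies attained by $\Lambda$-ranking algorithms with budget $N$ lies between
$$\frac{c}{\sqrt{\Lambda\log(N/\Lambda)}}\qquad\text{and}\qquad\frac{C}{\sqrt{\Lambda\log(N/\Lambda)}}.$$

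Thus many small rankings can replace a large one, but only at an exponential price. In this range the dimension has no effect on the order of the accuracy.

## IV. Sign Averaging Against a Stored Evaluation

**Definition 3 (One-register algorithm).** A one-register algorithm holds one past evaluation, whose value it cannot see. After each new evaluation, it learns only whether the new value is below the stored one. It may then replace the stored value by the new one.

Quantiles of a stream can be located with very little memory [18], [19]. The following version uses one register and only comparisons, and loses no logarithmic factor. It searches for a stored value near the median of $H$ and then averages signs against that value. The proofs for this section are in Appendices I and J.

**Lemma 9 (Stored threshold).** For every pair probe and $\delta\in(0,1/2]$, a one-register procedure returns $s$ with $\mathbb E(s-v(1/2))^2\le C\delta^2$, using at most $C/\delta^2$ evaluations in expectation.

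**Theorem 10 (One stored evaluation is optimal).** Let $0<\varepsilon\le1/25$. A one-register algorithm attains accuracy $\varepsilon$ with $CD^2/\varepsilon^2$ evaluations. Every algorithm needs $cD^2/\varepsilon^2$ evaluations, even if it sees all values and the noise is additive and standard normal.

The lower bound is essentially Shamir's [12], and we reprove it for our normalization. For comparison, the comparison-based method of [3] uses $\tilde O(D^3/\varepsilon^2)$ evaluations under additive Gaussian noise.

## V. Discussion

### A. Invariance

Both algorithms use only comparisons. They therefore behave identically on $f$ and on any strictly increasing transformation of $f$.

### B. Smoother Noise

The densities in Theorem 1 oscillate at the scale $\varepsilon$, but finite smoothness does not remove the obstruction. For an integer $p\ge1$ and small $\varepsilon$, take $k=(35\varepsilon)^{-1/(p+1)}$ in Appendix B. Then $|a(x)|\le k^{-p}$, so the densities have $p$ derivatives bounded uniformly in $\varepsilon$. The lower bound is still $\exp(c\,\varepsilon^{-2/(p+1)}/\Lambda)$.

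### C. Re-evaluation

Noisy evolutionary algorithms often discard old evaluations, because a lucky value can block progress. Theorems 1 and 10 show that discarding all of them can cost an exponential factor. The value worth keeping is a typical one, which serves as a common threshold for many comparisons.

## VI. Conclusion

Without additivity of the median, the ranking size governs what noise handling can achieve. For $\Lambda\ge C/\varepsilon$, the cost is $\varepsilon^{-2}\exp(\Theta(1/(\Lambda\varepsilon^2)))$, up to a polynomial in $D$. One stored evaluation reduces it to the cost of value-based search under Gaussian noise.

Several limitations remain. The smallest $\Lambda$ for which $N^*$ is finite is located only between orders $\log(1/\varepsilon)$ and $1/\varepsilon$. The factor $D^7$ is not optimized, and the constants in Theorem 7 are too large for practical use. Assumption 2 also excludes noise that vanishes at the optimum.

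## Appendix: Proofs

### A. Preliminaries

We write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. Assumption 1 gives
$$2(m-m^*)\le|\nabla m|^2\le2\kappa(m-m^*).$$

For any probe, $v(H(t))=\mathbb E[\xi F_y(t)]$. Bessel's inequality gives $|\mathbb E[\xi Z]|\le\|Z\|_2$ for scalar $Z$. Together with $|\xi|=\sqrt n$, this yields
$$|v(u)-v(u')|\le\min\big\{\sqrt n\,|u-u'|,\ |u-u'|^{1/2}\big\}.\tag{3}$$

Suppose that $m$ varies by at most $h\le1$ on the support of $y$, and let $H(t_*)=1/2$. Then $t_*$ lies between the extreme values of $m(y)$. Put $d=t_*-m(y)$ and $\psi=F_y(t_*)-1/2$. By Assumption 2, $\psi$ has the sign of $d$, and
$$|d|/\kappa\le|\psi|\le\kappa|d|,\qquad\mathbb E\psi=0,\qquad v(1/2)=\mathbb E[\xi\psi],\qquad|v(1/2)|\le\|\psi\|_2\le\kappa h.\tag{4}$$
For a pair probe, $\psi$ takes the values $\pm v(1/2)$, and the two values of $|d|$ sum to $|m(x_2)-m(x_1)|$. This proves (1).

Finally, let $e$ be uniform on the unit sphere of an $n$-dimensional subspace, let $g=\nabla m(x)$, and set
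$$R(e)=m(x+\rho e)-\rho\,g\cdot e-\mathbb E\,m(x+\rho e).$$
This function has mean zero, and its gradient has norm at most $\kappa\rho^2$. For $n\ge2$, the Poincaré inequality on the sphere gives $\|R\|_2\le\kappa\rho^2/\sqrt{n-1}$. For $n=1$, we have $|R|\le\kappa\rho^2$. In both cases,
$$\|R\|_2\le2\kappa\rho^2/\sqrt n.\tag{5}$$

### B. Proof of Theorem 1

*Two medians.* Put $\beta=7\varepsilon$, $b(x)=\beta\sin(x_1/\sqrt\beta)$, where $x_1$ is the first coordinate, and $m_\pm(x)=|x|^2\pm b(x)$. The Hessians lie between $I$ and $3I$, and $|\nabla m_\pm(0)|^2=\beta$. So Assumption 1 holds and $m_\pm^*\le-\beta/6$. Since $m_++m_-\ge0$, the two errors at any point sum to at least $\beta/3>2\varepsilon$. No point is $\varepsilon$-optimal for both.

*The noise.* Take any $k$ with $20\le k\le1/(5\beta)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $S(t)=\int_t^\infty\varphi(z)\sin(kz)\,dz$. Two integrations by parts give
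$$\Big|S(t)-\frac{\varphi(t)\cos kt}{k}\Big|\le\frac{\sup|\varphi'|+\int|\varphi''|}{k^2}\le\frac{5}{4k^2}.$$
Hence $S(t)\ge1/(4k)$ for $|t|\le1/(5k)$. Define $a(x)=(\Phi(b(x))-1/2)/S(b(x))$. Then $|a(x)|\le2k\beta\le1/2$.

In problem $\pm$, a query at $x$ returns $|x|^2+Z$, where $Z$ has density
$$\varphi(z)\big(1\pm a(x)\sin kz\big).$$
In problem $+$, the distribution function of $Z$ is $\Phi-a(x)S$, so its median is $b(x)$. By reflection, its median in problem $-$ is $-b(x)$. Within distance $1$ of the median, the density lies in $[1/10,1]$. Both problems therefore satisfy the assumptions, with medians $m_\pm$.

*One generation.* Consider $n\le\Lambda$ queries, with amplitudes $a_1,\dots,a_n$. The differences of the values are functions of the residual vector $z=(Z_i-\bar Z)_i$, where $\bar Z$ is the average of the $Z_i$. Under the standard normal law, $\bar Z\sim\mathcal N(0,1/n)$ is independent of $z$. Relative to that law, $z$ therefore has the densities
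$$L_+(z)=\mathbb E\,\Gamma_z(k\bar Z),\qquad L_-(z)=\mathbb E\,\Gamma_z(k\bar Z+\pi),$$
where $\Gamma_z(t)=\prod_i(1+a_i\sin(kz_i+t))$ is positive and $2\pi$-periodic.

Relative to the uniform law, $k\bar Z$ modulo $2\pi$ has density $1+2\sum_{j\ge1}e^{-j^2k^2/(2n)}\cos jt$. This differs from $1$ by at most
$$\frac2{e^{k^2/(2n)}-1}\le\delta_n:=\frac{4n}{k^2}e^{-k^2/(4\Lambda)},$$
because $e^y-1\ge ye^{y/2}$ for $y\ge0$. Both $L_\pm(z)$ thus lie within factors $1\pm\delta_n$ of the average of $\Gamma_z$ over a period. It follows that $L_+\ge(1-2\delta_n)L_-$.

*The whole run.* Suppose that $N\le k^2e^{k^2/(4\Lambda)}/16$. Along every run, the numbers $\delta_n$ sum to at most $1/4$. Multiplying the conditional likelihood ratios gives $\Pr_+[E]\ge\Pr_-[E]/2$ for every event $E$ determined by the run. An algorithm that succeeds on problem $-$ with probability $0.9$ then fails on problem $+$ with probability at least $0.45$. Taking $k=1/(35\varepsilon)$ proves the theorem. ∎

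### C. Proof of Proposition 2

We use the Thue–Morse construction of words with equal subsequence counts (see [17]).

Let $\beta=2^{-\Lambda}/32$ and $b(x)=\beta\chi(x/\sqrt\beta)$, where $\chi(x)=c_0x_1(1-|x|^2)_+^3$. Choose the absolute constant $c_0>0$ so that $|\chi|\le1$ and $\|\nabla^2\chi\|\le1$. As in Appendix B, the functions $m_\pm=|x|^2\pm b$ satisfy Assumption 1, and their errors sum to at least $c_0^2\beta/3$.

Let $\tau_0$ be the trapezoid that equals $1$ on $[-2\beta,2\beta]$ and vanishes outside $[-4\beta,4\beta]$. Put
$$\tau(t)=\sum_{0\le i<2^\Lambda}s_i\,\tau_0(t-8\beta i),$$
where $s_i=(-1)^{\text{binary digit sum of }i}$. This function is supported in $[-1/4,1/4]$.

Let $p_x$ be the uniform density on $[|x|^2-2,|x|^2+2]$, replaced on $[-1/4,1/4]$ by its average there. In problem $\pm$, a query at $x$ has density $p_x\mp b(x)\tau'/4$.

- If $b(x)\ne0$, this density lies in $[1/8,3/8]$ on its support. On $[-2\beta,2\beta]$, the distribution function is $1/2+(t-m_\pm(x))/4$, and $|m_\pm(x)|\le2\beta$.
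- If $b(x)=0$, the median is $|x|^2$, and the density is $1/4$ within distance $1$ of it.

So Assumption 2 holds, with medians $m_\pm$.

Fix the queries of a generation, with distribution functions $F_1,\dots,F_n$. To an interval $I$, attach the formal series in noncommuting letters $1,\dots,n$ in which the word $i_1\cdots i_j$ has coefficient
$$\int_{t_1<\dots<t_j\text{ in }I}dF_{i_1}(t_1)\cdots dF_{i_j}(t_j).$$
The empty word has coefficient $1$. The series of adjacent intervals multiply (Chen's identity). The ranking probabilities are coefficients of degree $n$ in the series of $\mathbb R$.

Let $A_0$ and $B_0$ be the series of a trapezoid's interval for the two signs. They do not depend on the position of the interval, and they agree in degrees at most $1$. Set $A_{j+1}=A_jB_j$ and $B_{j+1}=B_jA_j$. The identity
$$A_{j+1}-B_{j+1}=(A_j-B_j)(B_j-1)-(B_j-1)(A_j-B_j)$$
shows inductively that $A_j$ and $B_j$ agree in degrees at most $j+1$. The two problems contribute $A_\Lambda$ and $B_\Lambda$ on the support of $\tau$, and they coincide elsewhere. Every ranking of at most $\Lambda$ values therefore has the same law in both, and so does the output. ∎

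### D. Proof of Lemma 3

Put $a=r/\sqrt\ell\ge1$. Write $\langle\cdot\rangle$ for the average over $j=0,\dots,\ell$, and $\|\cdot\|$ for the norm of $L^2[0,1]$. Let $P$ be a polynomial of degree $q\le6r-3$, with coefficients $p_j$ in the Bernstein basis of degree $\ell$. Expand $P$ in Legendre polynomials. The orthogonality relations of the associated Legendre functions give, for $i\le q$,
$$\int_0^1\big(u(1-u)\big)^iP^{(i)}(u)^2\,du\le\frac{(q+i)!}{(q-i)!}\|P\|^2\le(36r^2)^i\|P\|^2.\tag{6}$$

Let $B$ be the sum of independent Bernoulli($u$) variables $b_1,\dots,b_\ell$, and let $\mathsf e_i$ be the elementary symmetric polynomials. Then
$$p_B=\sum_{i=0}^qP^{(i)}(u)\frac{(\ell-i)!}{\ell!}\,\mathsf e_i(b_1-u,\dots,b_\ell-u).$$
Indeed, both sides are functions of $B$ with mean $P(u')$ under every success probability $u'$, and this determines them. The terms on the right are orthogonal, so
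$$\mathbb E\,p_B^2=\sum_{i=0}^qP^{(i)}(u)^2\big(u(1-u)\big)^i\frac{(\ell-i)!}{\ell!\,i!}.$$
Integrate over $u$, which makes $B$ uniform. By (6) and $(\ell-i)!/\ell!\le(2/\ell)^i$,
$$\langle p_j^2\rangle\le e^{72a^2}\|P\|^2.\tag{7}$$

Let $X=\sqrt\ell\,(u-1/2)$ and $\partial P=u(1-u)P'/\sqrt\ell$. Since $\mathbb E[(B-\ell u)p_B]=u(1-u)P'(u)$, the numbers $z_jp_j$ are the Bernstein coefficients of $\mathcal AP=XP+\partial P$. The operator $\mathcal A$ raises the degree by at most one. By (6), $\|\partial P\|\le6a\|P\|$. Moreover,
$$X^i\mathcal AP=X^{i+1}P+\partial(X^iP)-i\,u(1-u)X^{i-1}P.$$
By (2), $\|X^iQ\|\le C\sqrt r$ for $i\le3$. Induction on $k$ now gives $\|X^i\mathcal A^kQ\|\le Ca^k\sqrt r$ for $i+k\le3$.

Applying (7) to $\mathcal A^kQ$ for $k\le3$ yields $\langle w_j^2(1+z_j^2)^3\rangle\le Ca^6re^{72a^2}$. Also, $\langle(1+z_j^2)^{-1}\rangle\le C/\sqrt\ell$. By the Cauchy–Schwarz inequality,
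$$\langle|w_j|(1+z_j^2)\rangle^2\le Ca^7e^{72a^2}\le Ce^{Ca^2}.\qquad∎$$

### E. Proof of Lemma 4

The variable $U_j=H(T_j)$ has density $(\ell+1)\binom\ell ju^j(1-u)^{\ell-j}$. Given the first group, $\hat v_1(T_j)$ and $\hat v_2(T_j)$ are independent with mean $v(U_j)$. The formulas for the means follow from the definition of $w_j$.

Each of these two vectors has conditional second moment at most $Z_j=|v(U_j)|^2+n/\ell$. The beta variable $U_j$ satisfies $\mathbb E(U_j-j/\ell)^4\le C/\ell^2$. By (3) and $\Delta^2\le1/\ell$, we obtain
$$\|Z_j\|_2\le C_b\,n(1+z_j^2)/\ell.$$
Minkowski's inequality and Lemma 3 give
$$\|\hat v\|_2\le C_b\sqrt{n/\ell}\;e^{Cr^2/\ell},\qquad\big(\mathbb E\|\hat M\|_F^2\big)^{1/2}\le C_b\,(n/\ell)\,e^{Cr^2/\ell}.$$
Finally, $1/\ell=\Delta^2\cdot r^2/\ell$ and $r^2/\ell\le1+4r^2/\Lambda$. ∎

### F. Proof of Lemma 5

We may assume $4J<n$, since otherwise $S=W$. On the sphere, $m$ varies by at most $2\rho|g|+\kappa\rho^2\le1/2$, because $|g|\le\sqrt{2\kappa}$ and $\Delta$ is small. We use the notation of (4) and (5), and write $v_*=v(1/2)$, $\sigma=\rho/\sqrt n$ and $\gamma=|P_Wg|\ge8\kappa^2\rho$.

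*Step 1: $v_*$ is correlated with the gradient.* We have $d=\mathbb Ed-\sigma g\cdot\xi-R$, and (5) gives $\|R\|_2\le\sigma\gamma/(4\kappa)$. Hence $\|d\|_2\ge3\sigma\gamma/4$. By (4), $\psi d\ge\max\{\psi^2,d^2\}/\kappa$, so $\mathbb E[\psi d]\ge\|\psi\|_2\|d\|_2/\kappa$. Since $\mathbb E\psi=0$,
$$-\sigma g\cdot v_*=\mathbb E[\psi d]+\mathbb E[\psi R]\ge\frac{\sigma\gamma}{2\kappa}\|\psi\|_2.$$
Furthermore, $|v_*|\le\|\psi\|_2$ and $\|\psi\|_2\ge\|d\|_2/\kappa\ge6\kappa\rho^2/\sqrt n$. It therefore suffices to prove
$$|v_*-P_Sv_*|\le\rho^2/\sqrt n.\tag{8}$$
Indeed, the right side is at most $\|\psi\|_2/(4\kappa)$, so (8) implies
$$|P_Sg|\,\|\psi\|_2\ge-g\cdot P_Sv_*\ge\frac{\gamma}{4\kappa}\|\psi\|_2.$$

*Step 2: the eigenvalues of $M$ decay.* On $[t_*-1/2,t_*+1/2]$, all $F_y$ and $H$ have densities in $[1/\kappa,\kappa]$. By Bessel's inequality, $v$ is then $\kappa^2$-Lipschitz on $I=\{u:|u-1/2|\le1/(2\kappa)\}$.

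Let $S_0$ be spanned by the values of $v$ at the points $1/2+i\Delta/\sqrt J\in I$ with $|i|\le J$, and at the points $i/J$ with $0<i<J$. Then $\dim S_0\le3J$. The squared distance from $v(u)$ to $S_0$ is at most

- $\kappa^4\Delta^2/J$, if $u\in I$ and $|u-1/2|\le\Delta\sqrt J$;
- $\kappa^4(u-1/2)^2$, for the other $u\in I$;
- $1/J$ outside $I$, by (3) and $v(0)=0$.

Integrate against $Q$. By (2), the three regions contribute at most $C\Delta^2/J$, $C\Delta^2J^{-3/2}$ and $C\Delta^5/J$. Thus the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the positive semidefinite matrix $M$ satisfy $\sum_{i>3J}\mu_i\le C\Delta^2/J$. In particular, $\mu_{4J}\le C\Delta^2/J^2$.

*Step 3: $v_*$ is close to $S$.* Let $e\in W$ be a unit vector orthogonal to $S$. By Weyl's inequality,
$$\int_0^1Q\,(e\cdot v)^2du=e^{\mathrm T}Me\le\mu_{4J}+2\Delta^2/n^2\le C\Delta^2/J^2.$$
Put $h=|e\cdot v_*|$. For $|u-1/2|\le\min\{h/(2\kappa^2),\Delta/2\}$, we have $|e\cdot v(u)|\ge h/2$ and $Q(u)\ge c/\Delta$. Hence $h^2\min\{h/\Delta,1\}\le C\Delta^2/J^2$, which gives $h\le C\Delta J^{-2/3}$. This $C$ does not depend on $C_1$. For large $C_1$ we obtain $h\le\eta^2\Delta/\sqrt n$, which is (8). ∎

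### G. Proof of Lemma 6

Start from $V=\mathbb R^D$. While $n=\dim V>n_0$, perform the following reduction with $\eta=n^{-1/24}$.

1. Set $W=V$.
2. Repeat $\lceil32\kappa^2\log(1/\eta)\rceil$ times, stopping if $W=\{0\}$: compute $S$ by Lemma 5 and replace $W$ by $W\cap S^\perp$.
3. Replace $V$ by the sum of the subspaces $S$ just computed.

Each $S$ has dimension at most $Cn^{7/8}$. The new dimension is thus at most $Cn^{7/8}\log n\le n/2$, if $n_0$ is large. Hence at most $C\log^2(2D)$ estimates are used.

Suppose that $|g|\ge8\kappa^2\sqrt\Delta$. The quantity $|P_Wg|$ never increases during step 2. While it exceeds $\eta|g|$, Lemma 5 applies, and each repetition multiplies its square by at most $1-1/(16\kappa^2)$. Therefore $|P_Wg|\le\eta|g|$ at the end of step 2.

Consequently, the reduction lowers $|P_Vg|^2$ by at most $n^{-1/12}|g|^2$. The dimension at least halves each time, so the total loss is at most $18\,n_0^{-1/12}|g|^2$. This is at most $|g|^2/2$ for large $n_0$. ∎

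### H. Proofs of Theorem 7 and Corollary 8

*Acceptance test.* For a pair probe, (2) and (3) give $|\bar v-v(1/2)|\le C_0\Delta$. To test a candidate $x'$ against $x$, estimate $\bar v$ for the pair $(x',x)$ within $\Delta$. Accept if the estimate exceeds $(C_0+1+\kappa)\Delta$. Suppose that $|m(x)-m(x')|\le1$. By (1), an accepted candidate lowers $m$ by more than $\Delta$. Conversely, every candidate that lowers $m$ by at least $C_2\Delta$ is accepted, where $C_2=2\kappa(2C_0+3+\kappa)$.

*Algorithm.* Fix a constant $i_0$ such that $\Delta=3^{-i_0}$ is small enough for the preceding lemmas. Set
$$G=\max\{8\kappa^2,\sqrt{2n_0}\,(C_2+\kappa)\},\qquad A=\lceil\max\{3^{i_0},3G^2/2\}\rceil.$$
Let $i_1\ge i_0$ be minimal with $G^23^{-i_1}/2\le\varepsilon$. Then $3^{i_1}\le C/\varepsilon$, so the hypothesis on $\Lambda$ ensures $\Lambda\ge40\cdot3^{i_1}$.

Start at $x=0$. Stage $i=i_0,\dots,i_1$ uses $r=3^i$ and repeats the following at most $A+1$ times.

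1. Compute $V$ by Lemma 6.
2. Test the candidates $x\pm\sqrt\Delta\,e$, for $e$ in an orthonormal basis of $V$.
3. Move to an accepted candidate. If there is none, end the stage.

*Correctness.* Assume that all estimates have the required accuracy. Then $m(x)$ never increases, so $m(x)-m^*\le1$, and every tested pair has $|m(x)-m(x')|\le1$. If $|g|\ge G\sqrt\Delta$, some candidate lowers $m$ by at least
$$\frac{|g|\sqrt\Delta}{\sqrt{2n_0}}-\frac{\kappa\Delta}2\ge C_2\Delta$$
and is accepted. A stage that starts with error at most $A\Delta$ makes at most $A$ moves. It therefore ends with $|g|<G\sqrt\Delta$, and so with error at most $G^2\Delta/2$. By induction, every stage starts with error at most $A\Delta$, and the output is $\varepsilon$-optimal.

*Cost.* As long as the earlier estimates are accurate, $|g|\le\sqrt{2\kappa A\Delta}$. Then $m$ varies by at most $C\Delta$ on every probe. By (4), Lemma 4 applies with $b=C$.

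A stage needs at most $E=C\log^2(2D)$ estimates. In stage $i$, allow each to fail with probability $p=2^{i-i_1}/(20E)$. The total failure probability is then at most $1/10$. By Chebyshev's inequality, each estimate is obtained by averaging $CD^6e^{Cr^2/\Lambda}/p$ generations, and symmetrizing in the matrix case. The total number of evaluations is at most
$$\sum_{i\le i_1}CD^6E^2\,9^i\,2^{i_1-i}\,e^{C9^i/\Lambda}\le CD^7\,9^{i_1}e^{C9^{i_1}/\Lambda}.$$
This proves Theorem 7.

For Corollary 8, let $L=\log(N/\Lambda)$ and $\varepsilon=\gamma/\sqrt{\Lambda L}$. For a small constant $\gamma$, Theorem 1 gives
$$N^*\ge c\Lambda L\gamma^{-2}e^{cL/\gamma^2}>N.$$
For a large constant $\gamma$, we have $\Lambda\varepsilon\ge\gamma$, because $L\le\Lambda$. Since $D^7\le e^{7L/8}$, Theorem 7 gives
$$N^*\le C\Lambda L\gamma^{-2}e^{7L/8+CL/\gamma^2}\le N.$$
If $\varepsilon>1$, the output $0$ suffices. ∎

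### I. Proof of Lemma 9

Let $J=\lceil\log_2(1/\delta)\rceil$. A *trial* stores a fresh evaluation $T$ of the probe and runs tests $i=1,\dots,J$ in order. Test $i$ compares $T$ with $n_i=6\cdot4^i(J-i+1)$ fresh evaluations of the probe. The trial is abandoned if the fraction below $T$ differs from $1/2$ by more than $2^{-i}$. Trials are repeated until one passes all tests.

The variable $h=|H(T)-1/2|$ is uniform on $[0,1/2]$. If $h\le2^{-J-1}$, Hoeffding's inequality bounds the probability of failing test $i$ by $2e^{-3(J-i+1)}$. These bounds sum to less than $1/2$, so a trial succeeds with probability at least $2^{-J-1}$.

If $h\ge2^{1-i}$, test $i$ is passed with probability at most $\exp(-3\cdot4^ih^2)$. Integrating over $h$ gives
$$\Pr[\text{test }i\text{ is passed}]\le C2^{-i},\qquad\mathbb E\big[h^2\,\mathbb 1\{\text{success}\}\big]\le C8^{-J}.$$
Thus a trial has expected cost at most $1+C\sum_in_i2^{-i}\le C2^J$. By Wald's identity, the search has expected cost at most $C4^J$. The retained value satisfies $\mathbb Eh^2\le C4^{-J}$.

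Return the average $s$ of $\xi\,\mathbb 1\{Y<T\}$ over $4^J$ further evaluations. Given $T$, it has mean $v(H(T))$ and variance at most $4^{-J}$. By (3), $|v(H(T))-v(1/2)|\le h$. ∎

### J. Proof of Theorem 10

*Upper bound.* Let $\alpha=1/(4\kappa^4)$ and $\rho\le1/(11\kappa)$. A step from $x$ proceeds as follows.

1. Draw $e$ uniformly from the unit sphere.
2. Obtain $s$ from Lemma 9 for the pair $(x-\rho e,x+\rho e)$, with $\delta=\rho^2/\sqrt D$.
3. Move to $x'=x-\alpha se/\rho$, or to $0$ if $|x'|>3$.

The minimizer has norm at most $\sqrt2$. Points of norm greater than $3$ thus have error greater than $1$, so a reset to $0$ only lowers the error. Also $|g|\le5\kappa$ at every iterate, so the two medians differ by at most $1$. By (1), (5) and Lemma 9,
$$s=2\rho\theta\,g\cdot e+\zeta,\qquad2\theta\in[1/\kappa,\kappa],\qquad\mathbb E\zeta^2\le C\rho^4/D.$$
Smoothness and Young's inequality give
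$$m(x')\le m(x)-\frac{\alpha}{\rho}s\,g\cdot e+\frac{\kappa\alpha^2s^2}{2\rho^2}\le m(x)-\frac{\alpha}{4\kappa}(g\cdot e)^2+\frac{C\zeta^2}{\rho^2}.$$
Since $\mathbb E(g\cdot e)^2=|g|^2/D$, the expected error after the step is at most
$$(1-c/D)(m(x)-m^*)+C\rho^2/D.$$
Hence $CD$ steps divide the expected error by $8$, up to an added term $C\rho^2$.

Starting from $0$, run such stages with $\rho=2^{-j}/(11\kappa)$ for $j=0,\dots,J$. The final expected error is at most $C4^{-J}$, and the expected cost is at most $CD^216^J$. Take the least $J$ for which the first bound is at most $\varepsilon/20$, and stop if the cost reaches $20$ times the second. By Markov's inequality, the algorithm succeeds with probability at least $9/10$ within $CD^2/\varepsilon^2$ evaluations.

*Lower bound.* Let $\beta=50\varepsilon/D$. For $s\in\{\pm1\}^D$, take
$$m_s(x)=\sum_i\big(x_i^2+\beta s_i\sin(x_i/\sqrt\beta)\big)$$
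with additive standard normal noise. Both assumptions hold, since $|\nabla m_s(0)|^2/2=25\varepsilon\le1$.

Suppose that $N\le1/(4\beta^2)$. Flipping $s_i$ changes the mean of each evaluation by at most $2\beta$. The two laws of the run thus have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality.

For uniform $s$, the output $\hat x$ therefore satisfies $\Pr[s_i\hat x_i\ge0]\ge1/4$ for each $i$. With probability at least $1/7$, at least $D/8$ coordinates have $s_i\hat x_i\ge0$. For such a coordinate the $i$th summand is nonnegative, whereas its minimum is at most $-\beta/6$. The error is then at least $D\beta/48>\varepsilon$. ∎

## References

[1] D. Morinaga and Y. Akimoto. Theoretical analysis of explicit averaging and novel sign averaging in comparison-based search. arXiv:2401.14014, 2024.

[2] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9(2), 2001.

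[3] K. G. Jamieson, R. D. Nowak, and B. Recht. Query complexity of derivative-free optimization. In *NIPS*, 2012.

[4] A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization with general preferences. arXiv:2210.02562, 2022.

[5] M.-L. Cauwet and O. Teytaud. Noisy optimization: Fast convergence rates with comparison-based algorithms. arXiv:1604.08459, 2016.

[6] B. Doerr and A. M. Sutton. When resampling to cope with noise, use median, not mean. In *GECCO*, 2019.

[7] C. Bian, C. Qian, Y. Yu, and K. Tang. On the robustness of median sampling in noisy evolutionary optimization. arXiv:1907.13100, 2019.

[8] F. Liu and L. Roberts. Robust estimators for stochastic model-based derivative-free optimization. arXiv:2611.31853, 2026.

[9] J. Hu, M. Song, and M. C. Fu. Quantile optimization via multiple timescale local search for black-box functions. arXiv:2308.07607, 2023.

[10] S. Goschin, M. L. Littman, and D. H. Ackley. The effects of selection on noisy fitness optimization. In *GECCO*, 2011.

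[11] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553, 2019.

[12] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

[13] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NIPS*, 2015.

[14] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *NIPS*, 2016.

[15] K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.

[16] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *ICML*, 2020.

[17] B. Manvel, A. Meyerowitz, A. Schwenk, K. Smith, and P. Stockmeyer. Reconstruction of sequences. *Discrete Mathematics*, 94, 1991.

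[18] S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM Journal on Computing*, 38(5), 2009.

[19] Q. Ma, S. Muthukrishnan, and M. Sandler. Frugal streaming for estimating quantiles: One (or two) memory suffices. arXiv:1407.1121, 2014.
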